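# Projects With Sequential Iteration: Bounds and a Sublogarithmic Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The numerical Design Structure Matrix (DSM) describes a project in which finishing one task may force earlier tasks to be redone. Sequencing its $n$ tasks to minimize expected completion time is NP-hard. We study how closely the optimum can be approached, assuming only that rework terminates. First, we give an explicit lower bound and a greedy rule that stays within a factor $1+\ln n$ of it. Next, we prove our main result: a randomized algorithm with polynomial expected running time achieves the ratio $\sqrt{\log n}\,(\log\log n)^{O(1)}$. Finally, we show that any exponent below $1/2$ would give a quasi-polynomial test for nearly acyclic digraphs in a range that the classical feedback arc set algorithms do not reach.

## 1. Introduction

Rework accounts for much of the duration of a development project, and the amount of rework depends on the order in which tasks are attempted. The sequential iteration model of Smith and Eppinger (1997) makes this dependence precise. Each new task sets off a random chain of revisions among the tasks already begun, and the project advances when that chain dies out.

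Banerjee, Carrillo and Paul (2007) proved that finding the best sequence is NP-hard. They explained why the natural integer program has a weak relaxation, tested two heuristics on small instances, and asked for good lower and upper bounds. To our knowledge, no worst-case approximation guarantee has been published for this model.

We give guarantees that hold for all task times and all rework probabilities for which iteration terminates. A short argument brackets the optimum within a factor $1+\ln n$, and a simple example shows that its lower bound can support nothing better than a logarithmic ratio. Our main theorem passes this barrier by comparing the algorithm with an optimal sequence separately at each time scale. A product construction then gives evidence that the resulting exponent $1/2$ is the right one.

Section 2 reviews earlier work. Section 3 presents the model and the three theorems, Section 4 discusses computation, and Section 5 concludes. The lemmas are proved in two appendices.

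## 2. Background and Existing Literature

Steward (1981) introduced the DSM as a table of dependencies between tasks. Smith and Eppinger (1997) added times and probabilities, and evaluated a sequence by a reward Markov chain. Much later work optimizes a surrogate such as total feedback length; see Shang, Hao and Ma (2023). The simplest surrogate is the number of feedback arcs. It can be approximated within $O(\log n\log\log n)$ by the method of Seymour (1995), as implemented by Even et al (1998). Such guarantees do not transfer to completion time, because the cost of a feedback arc depends on all the iteration that follows it.

We borrow several tools. For unit times, our lower bound is the expected running time of the spanning tree algorithm of Wilson (1996). The analysis of the greedy rule follows the usual set cover argument (Chvátal 1979). Claim 4 adapts Seymour's region growing, with the exponential radii of Bartal (1996); Bringmann et al (2025) give closely related decompositions. Claim 3 uses correlated sampling (Kleinberg and Tardos 2002). It also uses the principle that a random walk cannot spread quickly at every time scale, which appears in Arora, Barak and Steurer (2015) and, in entropy form, in Benjamini et al (2015).

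## 3. Analysis of the DSM Problem

### 3.1 Problem Description

Task $u$ has mean duration $t_u\ge0$. Its completion triggers task $v$ with probability $P(u,v)$, which is the DSM entry $p_{vu}$. Rows of $P$ sum to at most 1, and the remaining probability ends the iteration. The data are rational. We assume that the resulting walk $X_0,X_1,\dots$ ends with probability one, so that $G=(I-P)^{-1}$ exists. The entry $G(v,u)$ is the expected number of visits to $u$ by a walk from $v$.

Given a sequence, the *stage* of $u$ is a walk from $u$, stopped just before it reaches a task sequenced after $u$. The cost of the sequence is the sum of the expected stage times. We write OPT for the least cost.

For the analysis only, number the tasks in an optimal order. A *record* of a walk is a visit to a task with a higher number than all earlier visits. A walk splits at its records, and the piece that begins at a record $w$ is a copy of the stage of $w$.

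### 3.2 A Lower Bound and a Greedy Rule

Let $\Psi=\sum_u t_uG(u,u)$.

**Fact 1:** Every walk has expected duration at most $\Psi$, and $\Psi\le\mathrm{OPT}$.

The first statement holds because $G(v,u)\le G(u,u)$. For the second, split a walk from $u$ at its records. Each task is a record at most once, so $G(u,u)$ is at most the expected number of visits to $u$ in all $n$ optimal stages. Multiply by $t_u$ and sum.

The greedy rule fills the sequence from the back. Let $S$ be the set of unplaced tasks, and let $G_S=(I-P|_S)^{-1}$. The last free position goes to a task $u\in S$ that maximizes
$$\alpha_S(u)=\sum_{v\in S}G_S(v,u)/G_S(u,u).$$
The rule does not use the task times.

**Theorem 1:** The greedy sequence costs at most $(1+\ln n)\Psi$.

**Proof:** Start one walk from each task of $S$, and stop it on leaving $S$. Then $\alpha_S(u)\in[1,n]$ is the expected number of these walks that visit $u$. Their total expected duration is $W_S=\sum_{v\in S}\alpha_S(v)G_S(v,v)t_v$. For the chosen task $u$ we therefore have $W_S\le\alpha_S(u)\Psi$. Deleting $u$ lowers $W_S$ by $\alpha_S(u)$ times the stage time of $u$. That stage time is thus at most $(W_S-W_{S-u})\min(1,\Psi/W_S)$. The sum is at most $\int_0^{n\Psi}\min(1,\Psi/y)\,dy=(1+\ln n)\Psi$. Q.E.D.

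If all times are 1 and all off-diagonal probabilities are $1/n$, then $\Psi<2n$, while every sequence costs $n(1+\frac12+\dots+\frac1n)$. So a comparison with $\Psi$ alone cannot give a sublogarithmic ratio.

### 3.3 A Sublogarithmic Approximation

**Theorem 2:** There is a randomized algorithm with polynomial expected running time that, for every instance of Section 3.1, returns a sequence of expected cost at most
$$\sqrt{\log n}\,(\log\log n)^{O(1)}\cdot\mathrm{OPT}.$$

The idea is as follows. Tasks placed at the end of the sequence stop every walk that reaches them. The greedy rule pays up to about OPT each time it halves the duration of walks, and there are about $\log n$ halvings. A sparse set of tasks that walks meet mostly in increasing order achieves many halvings for the price of one.

We can find such an order over a band of time scales when the product of two quantities is small. One is the rework that an optimal sequence incurs at those scales. The other is the information about its starting point that a walk loses at those scales. Over all scales these add up to at most OPT and $\ln n$, and the Cauchy–Schwarz inequality produces the square root.

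**Proof:** We may assume that $n$ is large and that some $t_u$ is positive. Put $L=\lceil\log_2n\rceil$ and $\Lambda=L^4$. The symbol $\lesssim$ hides a factor $(\log L)^{O(1)}$.

*Unit steps.* Add a small positive rational to every $t_u$, so that no cost rises by more than $\max_ut_u\le\mathrm{OPT}$. Choose a time unit $\delta\le\min_ut_u$. Let the walk stay at $u$ with probability $1-\delta/t_u$, and otherwise move as before. If each step takes time $\delta$, all expected stage times are unchanged. So we assume that every step takes one unit, with the unit so small that all time scales below are at least 1.

*Clocks and the flow.* An *$s$-clock* ticks at the start of each step independently with probability $1/s$. Its ticks cut a walk into *$s$-windows*. The "next tick" always means one at a strictly later step. Put $G_s=\sum_{k\ge0}(1-1/s)^kP^k$. Let $c_w(s)$ be the expected length of the optimal stage of $w$, stopped at the next tick of an $s$-clock. It is nondecreasing in $s$, and $\sum_wc_w(s)\le\mathrm{OPT}$.

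The *flow* consists of $n$ walks, one from each task. Unless another starting point is given, every count below is an expectation summed over the flow. The number of visits to $u$ is $\pi(u)=\sum_vG(v,u)$. The number of $s$-windows that visit $u$ is
$$a_s(u)=\pi(u)/G_s(u,u)\ge a_\infty(u)\ge1 .$$

*Plans.* A *token* consists of a task $u$, a rate $x\in[0,1]$ and a weight $y$. It *fires* at each visit to $u$ independently with probability $x$. A *plan* is a list of tokens with two properties.

- Each token has $y\ge\min(1,xG_s(u,u))$ for some $s$. Here either $s=\infty$, or every task has an earlier token of rate at least $1/s$.
- The list ends with a token of rate 1 and weight 1 for every task.

The *length* of a token at $u$ is the expected number of steps that a walk from $u$ makes before an earlier token fires, ignoring firings at its first step. The *cost* of a token is its weight times its length.

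**Lemma 1.** Activate each token of a plan independently with probability $\min(1,y)$. Fill the sequence from the back, taking tasks in the order of their first active tokens. The expected cost of this sequence is at most the total cost of the tokens.

It remains to build a cheap plan.

*Bands.* Let $\ell$ be the power of two in $[\sqrt L,2\sqrt L)$. Let $J\ge L$ be the least integer for which $\ell$ divides $J+1$. Level $j\in\{0,\dots,J\}$ has scale $\theta_j=2^j\Psi/n$. Divide the levels into *roots* of $\ell$ consecutive levels. Halve each root repeatedly down to single levels, and call all the resulting intervals, including the roots, *bands*. For a band $I=\{i,\dots,j\}$ of $2^k$ levels, put
$$T=\Lambda\theta_j,\qquad s=\Lambda^{-3-k}\theta_i,\qquad\Theta=\Lambda^2T^2/s .$$
Write $T^*$ for the value of $T$ at the root containing $I$.

*Classes.* Within a root, the *class* of $u$ is the power of two $\gamma$ with $\gamma\le a_{T^*}(u)<2\gamma$. Since $a_{T^*}(u)\le n+n\Psi/T^*\le2n^2$, there are $O(L)$ classes.

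Fix a root and a class $\gamma$. Let $D$ be the set of tasks of class $\gamma$, and $S$ the set of tasks of class at most $\gamma$. Put $S^\circ=\{u:a_\infty(u)<2\gamma\}\supseteq S$ and $V=V_\gamma=\pi(S^\circ)$. These last two objects do not depend on the root, and
$$\sum_\gamma V_\gamma/\gamma\le\sum_u4\pi(u)/a_\infty(u)=4\Psi.\tag{1}$$

A *run* is a maximal stretch of a walk inside $S$. Let $h(u)$ be the expected remaining length of a run that is at $u$, counting the current step. Let $F(y)$ count the steps of each run from its first visit with $h\ge y$ onward. Then $F$ is nonincreasing and at most $V$, which gives the following.

**Fact 2:** At most $V/y$ runs visit a task with $h\ge y$.

A *leg* starts at a visit to $D$ and stops just before the next visit to a task of class at least $\gamma$, or when the walk ends. Legs are disjoint and lie in runs. For $u\in D$, let $g_y(u)\le y$ be the expected length of a leg from $u$, stopped at the next tick of a $y$-clock. Put $g_y=0$ outside $D$. The function $M(y)=\sum_u\pi(u)g_y(u)$ is nondecreasing and at most $V$.

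A *spell* is the set of steps between two stopping times.

**Fact 3:** If a spell has expected length $\lambda$ and is nonempty with probability $p$, then the sum of $g_s(X_t)$ over the spell has expectation at most $\lambda+ps$.

To see this, replace each term by the length of its leg, truncated by a fresh $s$-clock. All legs but the last lie in the spell, and the last has expected truncated length at most $s$.

*Marks and orders.* Now also fix a band $I$ of the root. A task $u\in D$ is *eligible* if $h(u)\ge\Lambda T$. Each visit to an eligible $u$ is a *mark* independently with probability
$$x_I(u)=g_s(u)/(\Lambda^2s).$$
Given a linear order of the eligible tasks, a mark *leads* if its task is strictly higher than the tasks of all earlier marks in its $T$-window.

Suppose that $q$ orders are given. An eligible task is *selected* for an order if at least a fraction $1/(2q)$ of its marks, counted in expectation, lead in that order. Let $U_I$ be the sum of $\pi(u)g_s(u)$ over the eligible tasks selected for no order. Define
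$$N_I=\sum_{w:\,a_T(w)<256\gamma}a_T(w)\,[c_w(T)-c_w(s)],$$
$$Q_I=\sum_{w:\,a_{T^*}(w)<32\gamma}a_{T^*}(w)\,[c_w(T^*)-c_w(T)].$$

**Lemma 2.** For each $\gamma$ there is a nonincreasing function $\iota$ with values in $[0,\ln n]$, the same for all bands and roots, with the following property. For each band $I$ we can compute $q=O(\log^2L)$ random orders such that
$$\mathbb E\,U_I\lesssim V/\Lambda+Q_I+\sqrt{(N_I+V/\Lambda)\,V\,[1+\iota(s)-\iota(\Theta)]}.$$

*The plan.* For $j=J,J-1,\dots,0$, append the following tokens.

1. *Clock tokens.* Every task $u$ gets a token of rate $1/(\Lambda\theta_j)$ and weight $G(u,u)/(\Lambda\theta_j)$.
2. *Sorted tokens.* Take the bands $I$ with top level $j$, longest first. For each class and each order from Lemma 2, list the selected tasks from highest to lowest. Give each a token of rate $x_I(u)$.
3. *Safety tokens.* For each class, every $u\in D$ with $h(u)\ge\theta_j/\Lambda$ gets a token of rate $g_{\theta_j}(u)/\theta_j$.

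A sorted or safety token of rate $x$ at a task $u$ of class $\gamma$ has weight $x\pi(u)/\gamma$. This is allowed because $G_{T^*}(u,u)\le\pi(u)/\gamma$ and clock tokens of rate $1/T^*$ come earlier. Close the list with the required tokens of rate 1.

**Lemma 3.** Every token that follows the safety tokens of level $j$ has length at most $5\theta_j$.

Tokens of level $J$ have length at most $\Psi\le\theta_J$. Hence all tokens of level $j$ have length at most $10\theta_j$. The clock tokens therefore cost at most $10\Psi/\Lambda$ per level. The closing tokens cost at most $5n\theta_0=5\Psi$.

The *successors* of a band are the sorted tokens of its two halves or, if it is a single level, the safety tokens of that level.

**Lemma 4.** In class $\gamma$, the sorted tokens of a root cost $\lesssim V/\gamma$. The successors of a band $I$ cost
$$\lesssim\frac1\gamma\big[U_I+M(T)-M(s)+F(s)-F(\Theta)+V/\Lambda\big].$$

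We now add up. For bands of $2^k$ levels, the intervals $[\log_2s,\log_2\Theta]$ have length $O(2^k+\log^2L)$ and are spaced $2^k$ apart. There are $O(\log L)$ values of $k$. So the increments of a monotone function over $[s,\Theta]$, summed over all bands, are $\lesssim$ its total variation.

The root tokens and the terms in $M$ and $F$ thus contribute $\lesssim V/\gamma$ for each root and class. There are $O(\sqrt L)$ roots, so by (1) their total is $\lesssim\sqrt L\,\Psi$. There are $O(L)$ bands, so the terms $V/\Lambda$ contribute less.

For a fixed task $w$, its coefficients in $Q_I/\gamma$ and in $N_I/\gamma$ form geometric series in $\gamma$ with bounded sums. Each root has fewer than $2\ell$ bands, and the intervals $[T,T^*]$ of different roots are disjoint. Hence
$$\sum_{I,\gamma}Q_I/\gamma=O(\ell\cdot\mathrm{OPT}),\qquad\sum_{I,\gamma}(N_I+V/\Lambda)/\gamma\lesssim\mathrm{OPT}.$$
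By (1) we also have
$$\sum_{I,\gamma}V\,[1+\iota(s)-\iota(\Theta)]/\gamma\lesssim L\Psi .$$
By Cauchy–Schwarz, the square roots in Lemma 2 contribute $\lesssim\sqrt{\mathrm{OPT}\cdot L\Psi}$. The plan has expected cost $\lesssim\sqrt L\cdot\mathrm{OPT}$, and Lemma 1 gives the guarantee.

Lemmas 1, 3 and 4 are proved in Appendix 1, and Lemma 2 in Appendix 2. The running time is treated in Section 4. Q.E.D.

### 3.4 The Exponent 1/2

**Theorem 3:** There is an absolute constant $\kappa>0$ with the following property. Let a loopless digraph have $m\ge1$ arcs and a minimum feedback arc set of $fm$ arcs, and let $k\ge1$. From the digraph and $k$ we can construct, in time polynomial in $n=(2m)^k$, a DSM with $n$ unit-time tasks and
$$\kappa fk\,n\le\mathrm{OPT}\le\tfrac32e^{fk/3}\,n .$$

**Proof:** Replace each vertex $v$ by $\deg v$ states, where $\deg$ is total degree. For each arc $(v,w)$, give every state of $v$ probability $1/(2\deg v\deg w)$ of moving to every state of $w$. In this base matrix all row and column sums are at most $1/2$, and the mean row sum is $1/4$. Let $\sigma$ be the distribution proportional to one minus the column sum. A base walk from $\sigma$ has mean length $4/3$ and visits all states equally often in expectation.

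A task is a tuple $(x_k,\dots,x_1)$ of states. After each step, $x_1$ tries to move by the base matrix. If it fails, $x_2$ tries, and so on. When a coordinate moves, all lower coordinates are redrawn independently from $\sigma$. If all coordinates fail, the walk ends.

An *$i$-block* is a maximal stretch in which no coordinate above $i$ moves. When the lower coordinates start from $\sigma$, its length is the size of generation $i$ of a branching process with offspring mean $4/3$ and bounded variance. Call the block *long* if its length is at least $\frac12(4/3)^i$. By the Paley–Zygmund inequality this has probability at least an absolute constant $p_0>0$.

For the lower bound, fix any sequence. Start walks of total weight $(3/4)^kn$ from $\sigma^k$, so that each task is visited once in expectation. For $0\le i<k$, coordinate $i+1$ moves $(3/4)^in/4$ times. Such a move uses a uniformly random arc and uniform states of its endpoints. Given the upper coordinates, the $i$-blocks before and after it are independent.

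Fix the coordinates above $i+1$. Give each vertex $v$ an independent value, namely the latest position in the sequence visited by a long $i$-block with $x_{i+1}$ uniform among the states of $v$. These values are distinct, so at least a fraction $f$ of the arcs go from a larger value to a smaller one.

Hence at least $fp_0^2(3/4)^in/4$ moves are followed by a long block that stays below the latest-sequenced task of the preceding block. Assign each such move to a visit to that task in the preceding block. The assigned visits are distinct, so the Markov property gives
$$\sum_w\Pr\big[\text{stage of }w\text{ lasts at least }\tfrac12(4/3)^i\big]\ge fp_0^2(3/4)^in/4 .$$
Multiply by $(4/3)^i$ and sum over $i$. The left side becomes at most 8 times the cost of the sequence, so we may take $\kappa=p_0^2/32$.

For the upper bound, order the states by an optimal vertex order, and order the tasks lexicographically. Consider the stage of a uniformly random task. Let $q_i$ be the probability that it lasts to the end of its first $i$-block. At that moment $x_{i+1}$ is still uniform. It fails to move with probability $3/4$ and moves backward with probability $f/4$. A forward move ends the stage. Thus $q_i\le((3+f)/4)^i$.

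After a backward move, the rest of the $(i+1)$-block has mean length at most $2(4/3)^i$. The mean stage time is therefore at most
$$1+\frac f2\sum_{i<k}(1+f/3)^i\le\tfrac32e^{fk/3}.\qquad\text{Q.E.D.}$$

Suppose that some polynomial-time algorithm had ratio $(\log n)^{1/2-\eta}$ with $0<\eta<1/2$. Take $k=\lceil(\log m)^{1-\eta}\rceil$. The ratio on the constructed instance is $o(k)$. In time $2^{O(\log^2m)}$ we could then distinguish digraphs with $f\le(\log m)^{-1+\eta}$ from digraphs with $f\ge c$, for any fixed $c>0$. The guarantee of Even et al (1998) does this only for $f=O(1/(\log m\log\log m))$, and we know of no quasi-polynomial algorithm for the larger range. This is evidence for the exponent $1/2$. It is not a proof of optimality under a standard complexity assumption.

## 4. Computational Issues

The greedy rule needs one matrix inversion and $n$ rank-one updates, or $O(n^3)$ arithmetic operations. The same inversion gives $\Psi$, which bounds the optimality gap of any proposed sequence.

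The algorithm of Theorem 2 handles $O(L^2)$ pairs of a band and a class. Its time scales have polynomially many bits. The quantities $\pi$, $a_s$, $h$, $g_s$ and the fraction of leading marks at each task are solutions of linear systems, so no walk is simulated step by step. The quantities $c_w$, $N_I$ and $Q_I$ occur only in the analysis.

Each pair requires one sampled linear program of polynomial expected size, described in Appendix 2. Continuous random variables are used only in comparisons, and polynomial precision suffices because every sequence costs at most $n\Psi$. The constants are large, and we make no claim that this algorithm is practical.

## 5. Conclusions

Every terminating numerical DSM has an explicit lower bound within a factor $1+\ln n$ of its optimum. It can also be sequenced within $\sqrt{\log n}\,(\log\log n)^{O(1)}$ of the optimum. Neither guarantee deteriorates as rework becomes more likely.

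It remains open whether the $\log\log n$ factors can be removed, and whether the exponent $1/2$ can be proved optimal under a standard assumption. We have not addressed the variance of completion time, which Banerjee, Carrillo and Paul (2007) also proposed for study.

## Appendix 1: Proofs of Lemmas 1, 3 and 4

### Proof of Lemma 1

If a token is the first active one at its task, the stage of that task stops on reaching any task with an earlier active token. The activation of the token is independent of the earlier activations. So it suffices to show that, on average, activation stops a walk at least as quickly as firing does.

Change the earlier tokens from firing to activation one at a time, starting with the last. Consider the change of a token $(u,x,y)$, and condition on the activations already made. With this token absent, let $p$ be the probability that the walk performs $u$. Let $H$ be its expected remaining length when it does.

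The firing token shortens the walk by $H$ times the probability that it is the one to stop the walk. All tokens before it are still firing, so this is at most $Hp\min(1,xG_s(u,u))$. The activated token shortens the walk by $Hp\min(1,y)$, which is no less. Q.E.D.

### Proof of Lemma 3

Put $\theta=\theta_j$. Let $\tau$ be the length of a walk from any task, stopped by the safety tokens of level $j$ after its first step. Run an independent $\theta$-clock.

For a step $t<\tau$, let $\gamma$ be the highest class seen so far in its window. Let $t'\le t$ be the last visit to that class. Then $t$ lies in the leg from $t'$, stopped at the next tick.

If $X_{t'}$ has a safety token, charge $t$ to that visit. The expected charge to the visit is at most $\theta$ times the rate of the token. The rates met before time $\tau$ have expected sum at most 2. These charges therefore total at most $2\theta$.

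Otherwise, consider the first visit in the window to a task of class $\gamma$ without a safety token. Step $t$ lies in the remainder of the run through that visit, which has mean length below $\theta/\Lambda$. There are at most $\Lambda/2$ classes, and at most $1+\mathbb E\tau/\theta$ windows on average. Hence
$$\mathbb E\tau\le2\theta+\tfrac\theta2(1+\mathbb E\tau/\theta),$$
and $\mathbb E\tau\le5\theta$. Q.E.D.

### Proof of Lemma 4

Let all tokens fire along the flow without stopping it. Use the clock tokens at the top level of a band as its $T$-clock.

Consider the sorted tokens of one order, and identify their firings with the marks at selected tasks. From each such mark that leads, follow the walk until a token earlier in the plan fires. Call this stretch its *trail*. Trails are disjoint, because a later leading mark at a selected task either has an earlier token or lies in another window. By the Markov property and the definition of selection, the tokens of this order at any set of tasks cost at most
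$$\frac{2q}{\gamma}\times(\text{total length of the trails from those tasks}).\tag{2}$$

At most one trail starting in a given run outlasts it, and it does so by at most $T$ steps on average. By Fact 2 and eligibility, these overhangs total at most $V/\Lambda$. All trails together thus have length at most $V+V/\Lambda$. This proves the statement about roots.

Now consider the successors of $I$. Identify the marks at each task selected in $I$ with the firings of one of its sorted tokens from $I$. A *stop* is such a mark or a tick of the $T$-clock. Let $H(u)$ be the expected time from $u$ to the next stop or the end of the walk. Every successor at $u$ has length at most $H(u)$. Put
$$Y_1=\{u\in D:h(u)\ge\Lambda^2T,\ H(u)>4\Lambda^2s\},\qquad Y_2=\{u\in D:s\le h(u)<\Lambda^2T\}.$$

Every successor has $h(u)\ge s$. The successors from one order, and likewise the safety tokens, satisfy $\sum\pi(u)\cdot\text{rate}\le V/(\Lambda^3s)$. So the successors outside $Y_1\cup Y_2$ cost $\lesssim V/(\Lambda\gamma)$.

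Let $E_1$ count the steps that lie between a visit to $Y_1$ and the next stop. Let $E_2$ count the steps that lie between a visit to $Y_2$ and the next $T$-tick, within the same run. Each step is counted once, and the visit itself is included.

By (2), applied in the two halves of $I$, the sorted successors in $Y_1\cup Y_2$ cost $\lesssim(E_1+E_2+V/\Lambda)/\gamma$. Safety tokens have length at most $10\theta_j$, so those in $Y_1\cup Y_2$ cost at most
$$\frac{10}\gamma\sum_{u\in Y_1\cup Y_2}\pi(u)g_T(u)\le\frac{10}\gamma(E_1+E_2).$$
It remains to bound $E_1$ and $E_2$.

The steps counted by $E_1$ form disjoint spells, each starting in $Y_1$ and having mean length above $4\Lambda^2s$. So there are at most $E_1/(4\Lambda^2s)$ spells.

At most $V/(\Lambda^2T)$ runs visit $Y_1$. For each of them, discard the part of a spell that outlasts it, which has mean length at most $T$. Also discard the remainder of the run from the first ineligible task of $D$ that follows a visit to $Y_1$. This has mean length at most $\Lambda T$. At most $2V/\Lambda$ steps are discarded.

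Every other step lies in a leg, stopped at the next $T$-tick, that starts at an eligible visit inside a spell. These steps number at most the sum of $g_T$ over such visits. Replacing $g_T$ by $g_s$ loses at most $M(T)-M(s)$. Unselected tasks then contribute at most $U_I$. Selected tasks contribute at most $2\Lambda^2s$ per spell, because the mark probabilities met before a stop have expected sum at most 2. Hence
$$E_1\le2V/\Lambda+M(T)-M(s)+U_I+E_1/2 .$$

For $E_2$, the steps that precede any visit of their run to a task with $h\ge\Lambda^3T$ number at most $F(s)-F(\Lambda^3T)$. At most $V/(\Lambda^3T)$ runs contain such a visit. After it, each contributes on average at most $T$ steps up to the next tick, and at most $\Lambda^2T$ steps from the next visit to $Y_2$. Since $\Lambda^3T\le\Theta$,
$$E_2\le F(s)-F(\Theta)+2V/\Lambda.\qquad\text{Q.E.D.}$$

## Appendix 2: Proof of Lemma 2

Give each mark *mass* $\Lambda^2s$. All marks together have mass at most $V$, and Fact 3 bounds the mass of the marks in a spell. At a task selected for no order, at least half of the marks lead in no order. So it suffices to bound the mass of marks that lead in no order.

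### Tasks visited by many windows

Let $A=\{u\in S:a_T(u)\ge256\gamma\}$.

**Claim 1:** At most $16Q_I/T$ of the $T$-windows visit $A$.

**Proof of Claim 1:** Couple the clocks so that every $T^*$-tick is a $T$-tick. Write $a=a_{T^*}$. Let $p(u,w)$ be the probability that a walk from $u$ visits $w$ before the next $T^*$-tick. Then $a(u)p(u,w)\le a(w)$.

Fix $u\in A$ and put $\Gamma=G_{T^*}(u,u)$, so that $\Gamma\ge128\,G_T(u,u)$. Start a walk at $u$ and stop it at the next $T^*$-tick. It returns to $u$ at least $m$ times with probability $(1-1/\Gamma)^m$. Given this, its first $m$ loops are independent and identically distributed. Each contains a $T$-tick with probability at least $1/G_T(u,u)-1/\Gamma\ge127/\Gamma$.

Call a visit *late* if two $T$-ticks have occurred since the latest record. Let $m\ge\Gamma/4$. The highest-numbered task of the $m$ loops occurs among the first $\lceil m/2\rceil$ with probability at least $1/2$. The other loops include at least 14 with a tick on average, and so at least two with probability at least $3/4$. Thus return number $m$ is late with conditional probability at least $1/4$. Summing over $m$ gives at least $\Gamma/8$ late visits to $u$.

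From a task with $a(w)\ge32\gamma$ we have $p(w,u)\le1/16$. So at most $\Gamma/16$ visits to $u$ follow a visit to such a task. Let $G'(w,u)$ be the expected number of late visits to $u$ in the stage of $w$, stopped at the next $T^*$-tick. Splitting at records gives
$$\Gamma/16\le\sum_{w:\,a(w)<32\gamma}p(u,w)G'(w,u),\qquad\text{so}\qquad\pi(u)\le16\sum_{w:\,a(w)<32\gamma}a(w)G'(w,u).$$

Let $e(u)$ be the probability that a visit to $u$ is the last visit to $A$ in its $T$-window. The number of windows that visit $A$ is $\sum_{u\in A}\pi(u)e(u)$. The sum $\sum_{u\in A}G'(w,u)e(u)$ is at most the expected number of $T$-ticks after the first one in the stopped stage of $w$. That number is at most $[c_w(T^*)-c_w(T)]/T$. The claim follows. ∎

### The linear program

A $T$-window that starts with a tick at a task of $S\setminus A$ is *clean* until it first leaves $S\setminus A$. There are at most $V/T$ such windows.

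Put $b=\Lambda s$, and run a $b$-clock whose ticks include all $T$-ticks. Call its ticks *probes*, and give each mass $b$. Marks and probes are *points*. There are at most $2V/b$ clean points.

Consider functions $d\ge0$ on pairs of tasks such that
$$d(u,u)=0,\qquad d(u,w)\le d(u,v)+d(v,w),\qquad d(u,v)+d(v,u)=1\ \ (u\ne v).$$
A linear order gives such a function, with $d(u,v)=1$ exactly when $u$ is higher than $v$.

For a point at step $t$, let $r$ be the maximum of $d(X_{t'},X_t)$ over the points at earlier steps $t'$ of its window. A term with $X_{t'}=X_t$ counts as 1, and an empty maximum is 0. Let $R(d)$ be the sum of mass times $r$ over all clean points.

**Claim 2:** $\min_dR(d)\le5N_I+O(V/\Lambda)$.

**Proof of Claim 2:** Use the optimal numbering. Let $\varphi(v)$ be the least $k$ such that a walk from $v$, stopped at the next $T$-tick, makes more than $2s$ steps on average before it is outside $\{1,\dots,k\}$. Put $\varphi(v)=n+1$ if there is no such $k$. Order the tasks by $\varphi$, breaking ties arbitrarily.

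Let $w_t$ be the highest task number seen in the window up to step $t$. A point at $t$ has $r=0$ unless one of the following holds:

(a) an earlier point of the window, at $t'$, has $\varphi(X_{t'})>w_t$;

(b) $\varphi(X_t)\le w_t$.

In case (a), $t$ lies in the spell from $t'+1$ until the walk reaches a number at least $\varphi(X_{t'})$ or the window ends. This spell has mean length at most $2s$, so its points have mass $O(s)$. Summing over clean points $t'$ gives $O(V/\Lambda)$.

For case (b), consider a record $w$ of the window. Take the spell from the first step of its stage with $\varphi\le w$ to the end of the stage or window. Let it have mean length $\lambda$ and be nonempty with probability $p$. The definition of $\varphi$ gives $2sp\le\lambda$.

Run an $s$-clock whose ticks include the $T$-ticks. From its next tick onward, the stage has mean length $c_w(T)-c_w(s)$. The part of the spell before that tick has mean length at most $sp\le\lambda/2$. Hence $\lambda\le2[c_w(T)-c_w(s)]$.

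Apart from a probe that opens the window, which has $r=0$, the points in the spell have mass at most $2\lambda+sp\le5[c_w(T)-c_w(s)]$. Finally, $w$ is a clean record at most $a_T(w)$ times, and only if $a_T(w)<256\gamma$. ∎

We minimize $R$ by sampling. A clean window starts from the distribution proportional to $\pi$ on $S\setminus A$. It can be simulated from one point to the next by solving linear systems. From any state, the expected number of further points is $O(T/b)$, which is polynomial in $n$. So the number of points has an exponential tail on that scale.

Each $r$ is 1-Lipschitz in $d$ for the maximum norm. A Chernoff bound and a union bound over a grid of mesh $\Lambda^{-3}$ therefore show that polynomially many windows estimate $R$ uniformly, with expected error $O(V/\Lambda)$. Minimizing the estimate is a linear program. We obtain $d$ with
$$\mathbb E\,R(d)=O(N_I+V/\Lambda).\tag{3}$$

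### Clusters

Define a Markov chain on $S^\circ$ that follows $P$ inside $S^\circ$. When it would leave or end, it restarts from the distribution proportional to $\pi(v)-\sum_{u\in S^\circ}\pi(u)P(u,v)>0$. Then $\mu=\pi/V$ is stationary. Any path inside $S^\circ$ occurs in the flow at most $V$ times its stationary probability.

Let $K_y$ be the transition matrix of this chain from one step to the next tick of a $y$-clock. Let $\iota(y)\in[0,\ln n]$ be the mutual information of the two endpoints under $\mu$. For $y\le z$,
$$K_z=(y/z)K_y+(1-y/z)K_yK_z.\tag{4}$$
By the data processing inequality, $\iota$ is nonincreasing.

Draw independent unit exponentials $\xi_u$ for $u\in S^\circ$. The *label* of $v$ is the task $u$ that minimizes $\xi_u/K_\Theta(v,u)$. Tasks with a common label form a *cluster*, and $[v]$ denotes the cluster of $v$.

Two probability vectors $p,p'$ both receive label $u$ with probability at least $\min(p_u,p'_u)/\sum_w\max(p_w,p'_w)$. So their labels differ with probability at most $\|p-p'\|_1$. Define
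$$\Delta(v,v')=\ln\frac{\mu([v])\,K_b(v,v')}{\mu(v')}.$$

**Claim 3:** The following hold in expectation over the labels.

(i) Only $O(V/(\Lambda T))$ clean points have a label different from that of the preceding probe of their window.

(ii) For consecutive probes $X,X'$ of the stationary chain, $\mathbb E\,\Delta(X,X')^+\le\iota(s)-\iota(\Theta)+O(1)$.

**Proof of Claim 3:** Put $\varepsilon=b/\Theta$, so that $\sqrt{\varepsilon L}\le s/T$. Draw $Y$ from $K_\Theta(X',\cdot)$. By (4) and the convexity of mutual information in the channel,
$$I(X';Y)=\iota(\Theta)\le\varepsilon\ln n+I(X;Y).$$
Hence $I(X';Y\mid X)\le\varepsilon\ln n$. By (4), corresponding rows of $K_bK_\Theta$ and $K_\Theta$ are within $2\varepsilon$ in $\ell_1$. Pinsker's inequality now shows that $Z=\|K_\Theta(X,\cdot)-K_\Theta(X',\cdot)\|_1$ satisfies $\mathbb EZ^2=O(\varepsilon L)$.

Consider a mark at a task $v$ between the two probes. Given the past, $K_\Theta(X',\cdot)$ has mean $K_bK_\Theta(v,\cdot)$. So $\|K_\Theta(X,\cdot)-K_\Theta(v,\cdot)\|_1$ is at most $2\varepsilon$ plus the conditional mean of $Z$.

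By Fact 3 and the Markov property, the number of clean marks between the probes has a bounded second moment. Cauchy–Schwarz gives $O(s/T)$ label changes per probe. The flow has at most $V\mu(v)/b$ clean probes at each task $v$, and (i) follows.

For (ii), $\mathbb E\ln(1/\mu([X]))$ is the entropy of the label of $X$ given $\xi$. Since $X$ and $\xi$ are independent, this is at least the mutual information of $X$ and its label, which is $\iota(\Theta)$. Thus $\mathbb E\Delta\le\iota(b)-\iota(\Theta)\le\iota(s)-\iota(\Theta)$.

It remains to bound the negative part of $\Delta$. On the event $[X]=[X']$ it contributes at most $\mathbb E\big[e^{-\Delta};[X]=[X']\big]\le1$. The complementary event has probability $O(s/T)$, and on it
$$\Delta^-\le\frac{\mu(X')}{K_b(X,X')}+\frac1{n\mu([X])}+\ln n .$$
The first two terms have mean at most 1 each, so $\mathbb E\Delta^-=O(1)$. ∎

### Rounding

**Claim 4:** Let $\nu$ be a probability measure on a set of tasks, and let $B\ge2$. In polynomial time we can draw an ordered partition of the set with two properties.

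(i) For every block $W$ and every $c\in W$, at least one of the sets $\{u\in W-c:d(u,c)\le\frac18\}$ and $\{u\in W-c:d(c,u)\le\frac18\}$ has measure below $e^{-B}$.

(ii) For every $v$ and $r\ge0$, the probability that some $u$ with $d(u,v)\le r$ lies in a later block than $v$ is $O(rB\log B)$.

**Proof of Claim 4:** Start with one block. While some $W$ and $c$ violate (i), split $W$ as follows.

The in-ball and the out-ball of radius $3/8$ around $c$ in $W-c$ are disjoint. Choose a direction in which the ball has measure at most $\nu(W)/2$. For $\rho\in[\frac18,\frac38]$, write the measure of the ball of radius $\rho$ as $\nu(W)e^{-\lambda(\rho)}$. Then $\lambda(\rho)$ is nonincreasing and lies in $[\ln2,B]$.

Divide $[\frac18,\frac38]$ into $k=\lceil\log_2(B/\ln2)\rceil$ equal parts. On one part, $\lambda(\rho)$ stays in $[\lambda/2,\lambda]$, where $\lambda$ is its value at the left end. Draw $\rho$ from that part with density proportional to $e^{-\beta\rho}$, where $\beta=8k\lambda$. For an out-ball, replace $W$ by the blocks (rest, $\{c\}$, ball). For an in-ball, use (ball, $\{c\}$, rest). There are at most $n$ splits.

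For (ii) we may assume $r\le1/(16kB)$, so that $r\beta\le1/2$. Consider a split of the block of $v$. If $v=c$, no failure is possible. Otherwise the triangle inequality shows that a failure requires $\rho\in[d(c,v)-r,\,d(c,v))$ for an out-ball, or $\rho\in[d(v,c),\,d(v,c)+r)$ for an in-ball.

On its support, the density of $\rho$ at $y$ equals $\beta(\Pr[\rho\ge y]+1/(e^{2\lambda}-1))$. Let $p$ be the probability that $v$ lies in the ball. In both cases the failure probability is at most
$$2r\beta\Big(p+\frac1{e^{2\lambda}-1}\Big)\le16rk(\lambda p+e^{-\lambda}).$$

Credit $v$ with $\lambda/2$ if it lies in the ball, and with $e^{-\lambda}$ otherwise. The expected credit is at least $(\lambda p+e^{-\lambda})/4$. The logarithm of the measure of the block of $v$ falls by at least the credit. Every block that is split has measure at least $e^{-B}$, so the credits total at most $2B$. The total failure probability is at most $128rkB$. ∎

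### Completing the proof

For each power of two $B$ with $2\le B\le2\Lambda^2$, do the following $\lceil\log_2\Lambda\rceil$ times independently. Apply Claim 4 in every cluster, with $\nu$ equal to $\mu$ conditioned on the cluster. Concatenate the clusters, order each block arbitrarily, and regard later tasks as higher. This gives $q=O(\log^2L)$ orders.

We first discard three kinds of marks.

1. *Marks that are not clean.* Such a mark lies between the first eligible visit of its run and the next $T$-tick, or between the first visit of its window to $A$ and the next $T$-tick. By Facts 2 and 3 and Claim 1, these marks have mass $O(V/\Lambda+Q_I)$.
2. *Clean marks at or after a label change in their window.* Each change affects mass $O(T)$. By Claim 3(i), the total is $O(V/\Lambda)$.
3. *Clean marks with fewer than three probes since the previous mark of the window, or since the window began.* Here we count only probes strictly between the two marks. There are $O(V/(\Lambda^2s))$ marks and clean windows, and each affects mass $O(b)$. The total is $O(V/\Lambda)$.

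For a remaining mark, let $v_1,v_2,v_3$ be the tasks at the last three probes before it. Let $r^*$ be the sum of $r$ over these probes and the mark. Put
$$\Delta^*=\ln\Lambda+\Delta(v_1,v_2)^++\Delta(v_2,v_3)^+ .$$

Given the past at a probe, the marks up to the next probe have mass at most $2b$, by Fact 3. So estimates for probes transfer to the following marks with a constant loss. Writing $\int$ for the mass-weighted sum over the remaining marks, (3) and Claim 3(ii) give
$$\mathbb E\!\int r^*\lesssim N_I+V/\Lambda,\qquad\mathbb E\!\int\Delta^*\lesssim V\,[1+\iota(s)-\iota(\Theta)].$$

Marks with $\Delta^*>\Lambda^2$ therefore have mass $\lesssim V/\Lambda$. Let $c_0>0$ be a small absolute constant. Marks with $r^*\Delta^*\ge c_0/\ln\Lambda$ have mass $\lesssim\int\sqrt{r^*\Delta^*}$. By Cauchy–Schwarz, this gives the square root term of Lemma 2.

For any other mark we have $r^*<1/8$. Take the power of two $B\in[\Delta^*,2\Delta^*)$, and apply Claim 4(ii) to the three probes and the mark. With probability at least $1/2$, a partition with this $B$ places the following in weakly increasing blocks:
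$$\text{each earlier mark of the window},\quad v_1,\quad v_2,\quad v_3,\quad\text{the mark}.$$
The mass for which all repetitions fail is at most $V/\Lambda$. When a repetition succeeds, the mark leads unless $v_1,v_2,v_3$ share a block.

To bound this last case, fix a partition with parameter $B$. Let $Z(c)$ be the small set that Claim 4(i) gives for $c$, so that $Z(c)\subseteq[c]$ and $\mu(Z(c))<e^{-B}\mu([c])$. If the three tasks share a block, then $r^*<1/8$ forces $v_1$ or $v_3$ to lie in $Z(v_2)$.

Both consecutive pairs satisfy $\Delta\le B-\ln\Lambda$. Any pair $(v,v')$ with this property has stationary probability
$$\mu(v)K_b(v,v')\le\frac{\mu(v)\mu(v')\,e^B}{\Lambda\,\mu([v])}.$$
The sum over such pairs with $v\in Z(v')$ or $v'\in Z(v)$ is at most $2/\Lambda$. So this case has mass $O(V/\Lambda)$ for each of the $q$ partitions.

Adding all the discarded masses proves the lemma. Q.E.D.
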